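# Removing Spurious Local Minima from Overcomplete Neural Networks by Modifying the Kernel's Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

When a one-hidden-layer network is fitted to a teacher of the same width, the square loss can have spurious local minima. Landscape design seeks a different objective that has none. The known designs for ReLU networks require linearly independent teacher neurons, so the width cannot exceed the input dimension. We remove this restriction. Our starting point is that preconditioning the residual with the inverse Neural Tangent Kernel (NTK) makes neurons interact as Coulomb charges. We give an explicit finite-rank preconditioner of this kind, and a penalty that vanishes near the teacher. For every separated teacher with positive output weights, of any width, the only second-order critical points of the resulting objective are the teacher's parameters, up to order and sign. Gradient flow therefore finds them from almost every initialization, with no over-parameterization. We also prove finite-sample versions, one of which allows any input density.

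## 1 Introduction

A basic test for a theory of training is to recover a network $f^*(x)=\sum_{l=1}^k b_l\sigma(v_l\cdot x)$ on $\mathbb R^d$ by descent over networks of the same width. The square loss fails this test. It has spurious local minima even for ReLU activations, Gaussian inputs and orthonormal $v_l$ (Safran & Shamir, 2018; Arjevani & Field, 2021).

Ge, Lee & Ma (2018) responded by designing another objective, all of whose local minima recover the teacher. They need positive $b_l$ and linearly independent $v_l$, and hence $k\le d$. In the *overcomplete* regime $k>d$, the guarantees for descent methods that we know of use a wider student, a favorable initialization, or a search for one neuron at a time (Section 5). This leaves the following problem open:

> *Can the square loss be redesigned so that an overcomplete network has no spurious local minima?*

We answer it using an idea of Geifman, Barzilai, Basri & Galun (2024). They replace the square loss by $\frac12\langle f-f^*,S(f-f^*)\rangle$, where $S$ flattens the top of the NTK spectrum. Their aim is to accelerate wide networks, whose neurons barely move. We apply the same operation to narrow networks, whose neurons must travel far. There it turns the interaction between neurons into a Coulomb potential. By Earnshaw's principle, such a potential cannot hold a neuron in stable equilibrium away from the other charges.

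Our contributions are the following.

1. We construct an explicit polynomial interaction kernel, and show that it arises from flattening the NTK spectrum (Section 3).
2. We prove that the preconditioned loss, with a penalty, has no spurious second-order critical points. Neither the preconditioner nor the penalty depends on the labels (Section 4.1).
3. We deduce that training all $k$ neurons together succeeds from almost every initialization (Section 4.2).
4. We extend the landscape result to finite noisy samples and, for activations such as softplus and GELU, to arbitrary input densities (Section 4.3).

## 2 Preliminaries and Background

Throughout, $d\ge4$, $k\ge2$, $B\ge1$ and $0<\gamma\le1$. Inputs of smaller dimension can be padded with independent Gaussian coordinates. For unit vectors, let $\operatorname{dist}(u,v)=\arccos|u\cdot v|$ be the angle between the lines they span.

A teacher $f^*=\sum_l b_l\sigma(v_l\cdot x)$ is **admissible** if
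$$v_l\in\mathbb S^{d-1},\qquad 1\le b_l\le B,\qquad \operatorname{dist}(v_l,v_{l'})\ge\gamma\quad(l\ne l').$$
After rescaling, every bias-free ReLU network with positive output weights and non-parallel neurons is admissible for some $B$ and $\gamma$.

The student is $f_\theta=\sum_{i=1}^k a_i\sigma(w_i\cdot x)$, with $\theta=(a_i,w_i)_i\in(\mathbb R\times\mathbb S^{d-1})^k$. Gradients, Hessians and distances in $\theta$ refer to the product Riemannian metric. A point is **second-order critical** if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point.

Let $\Theta^*$ be the finite set of parameters with $(a_i,w_i)=(b_{\pi(i)},\pm v_{\pi(i)})$ for some permutation $\pi$. For ReLU, flipping the sign of a neuron changes the network only by a linear function.

Put $T_j(\theta)=\sum_i a_iw_i^{\otimes j}$ and $T_j^*=\sum_l b_lv_l^{\otimes j}$. For $x\sim\mathcal N(0,I_d)$, let $P_j$ be the projection onto the Hermite polynomials of degree $j$, and let $\hat\sigma_j$ be the normalized Hermite coefficients of $\sigma$. As in Ge et al. (2018),
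$$\|P_j(f_\theta-f^*)\|^2=\hat\sigma_j^2\,\|T_j(\theta)-T_j^*\|_F^2. \tag{1}$$
For ReLU, $\hat\sigma_j=0$ for odd $j\ge3$, and
$$\hat\sigma_{2j}^2=\frac{\binom{2j}{j}4^{-j}}{2\pi(2j-1)^2}\ge\frac1{16\pi j^{5/2}}\qquad(j\ge1).$$

We fix the following parameters, with no attempt to optimize the exponents:
$$D=\min(d,2k)-1,\quad N=\lceil1000kB/\gamma\rceil,\quad L=N^{28},\quad \rho=N^{-4},\quad\delta=N^{-10},\quad\eta=N^{-D},\quad\tau=\frac1{20D}.$$
Thus $3\le D\le N/500$. For every $\theta$, all student and teacher neurons lie on a common great sphere $\mathbb S^D$. We write $\Delta$ for its Laplacian.

## 3 A Modified Spectrum Kernel with Coulomb Interactions

This section constructs the interaction between neurons and relates it to the NTK. The landscape is studied in Section 4.

**Definition 3.1 (Polynomial Coulomb kernel).** Let $m_0=1$ and
$$m_j=\prod_{i=1}^j\frac{2i-1}{2i+D-1},\qquad c_j=\frac1{2j(2j+D-1)\,m_j}.$$
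Define
$$G(u,v)=\sum_{j=1}^Lc_j\,(u\cdot v)^{2j},\qquad \psi(u,v)=\frac{(u\cdot v)^{2L}}{m_L}.$$

Since $c_j>0$, the kernel $G$ is positive semidefinite in every dimension. The number $m_j$ is the mean of $(u\cdot v)^{2j}$ over $u\in\mathbb S^D$. Hence $\psi(\cdot,v)$ is a probability density concentrated near $\pm v$.

**Lemma 3.2.** *On $\mathbb S^D$ we have $\Delta_uG(u,v)=1-\psi(u,v)$.*

*Proof.* For a function $h$ of $z=u\cdot v$, we have $\Delta h=(1-z^2)h''-Dzh'$. Therefore $\Delta(c_jz^{2j})=z^{2j-2}/m_{j-1}-z^{2j}/m_j$, and the sum over $j$ telescopes. ∎

So $G$ is the potential of a slightly smeared charge in a uniform background.

**Realizing $G$ by preconditioning.** Suppose the inputs are Gaussian and $\hat\sigma_2,\hat\sigma_4,\dots,\hat\sigma_{2L}$ are nonzero. Set $S=\sum_{j=1}^Lc_j\hat\sigma_{2j}^{-2}P_{2j}$. By (1), the preconditioned loss $\frac12\langle f_\theta-f^*,S(f_\theta-f^*)\rangle$ equals
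$$\mathcal L_S(\theta)=\frac12\sum_{j=1}^Lc_j\|T_{2j}(\theta)-T_{2j}^*\|_F^2=\frac12\sum_{i,j}a_ia_jG(w_i,w_j)-\sum_{i,l}a_ib_lG(w_i,v_l)+\text{const}. \tag{2}$$

The role of the NTK is clearest for ReLU with uniform inputs on $\mathbb S^{d-1}$ and $2k\ge d$, so that $D=d-1$. Expand
$$\sigma(w\cdot x)=\sum_{\ell,m}\mu_\ell Y_{\ell m}(w)Y_{\ell m}(x)$$
in spherical harmonics. Here $\mu_\ell\neq0$ for even $\ell$ (Bach, 2017). The hidden-layer NTK, $\mathbb E_w\langle\nabla_w\sigma(w\cdot x),\nabla_w\sigma(w\cdot x')\rangle$, has eigenvalues $\lambda_\ell=\ell(\ell+d-2)\mu_\ell^2$.

A preconditioner with eigenvalues $s_\ell$ induces an interaction between neurons with eigenvalues $s_\ell\mu_\ell^2$. For $s_\ell=1/\lambda_\ell$ the activation cancels, and these become $1/(\ell(\ell+d-2))$. This is the spectrum of the inverse Laplacian.

Now let $\psi_\ell\in[0,1]$ be the eigenvalues of $\psi$, which vanish unless $\ell$ is even and at most $2L$. By Lemma 3.2, taking $s_\ell=\psi_\ell/\lambda_\ell$ for $\ell=2,4,\dots,2L$, with a suitable positive weight on constants, gives exactly the loss (2). The NTK thus keeps its eigenfunctions while its eigenvalues become $\psi_\ell$, as in the modified spectrum kernels of Geifman et al. (2024).

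## 4 Provable Landscape Design by Preconditioning

### 4.1 The Preconditioned Objective

Because the charges are smeared, Earnshaw's principle fails very close to a teacher neuron, and several students could be trapped there. We add a penalty to exclude this.

Let $A(r)=\sin^{D-1}r\big/\int_0^{\pi/2}\sin^{D-1}t\,dt$. Let $\chi$ be the $C^1$ function that equals $1$ on $[0,\gamma/4]$, equals $0$ on $[\gamma/2,\infty)$, and is cubic in between. Define
$$U(r)=\eta\int_r^{\pi/2}\frac{\chi(t)}{A(t)}\,dt+\frac{(2\rho-r)_+^3}{r-\rho},\qquad \beta(a)=\frac{(3/4-a)_+^3}{a-1/2}+\frac{(a-3B/2)_+^3}{2B-a}.$$
The first term of $U$ is a weak Coulomb repulsion, and the second is a short-range barrier. On the domain
$$\Omega=\{\theta:\ 1/2<a_i<2B,\ \ \operatorname{dist}(w_i,w_j)>\rho\text{ for }i\ne j\},$$
our objective is
$$F=\mathcal L_S+\Pi,\qquad\Pi(\theta)=\sum_i\beta(a_i)+\sum_{i<j}U(\operatorname{dist}(w_i,w_j)). \tag{3}$$
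The penalty $\Pi$ is nonnegative and $C^2$. It vanishes near $\Theta^*$ and tends to infinity at $\partial\Omega$.

**Theorem 4.1.** *For every admissible teacher, the second-order critical points of $F$ in $\Omega$ are exactly the points of $\Theta^*$. They are global minima with $F=0$, and their Hessians are positive definite.*

No relation between $k$ and $d$ is assumed, and the teacher need not be random or in general position.

For ReLU with Gaussian inputs, a skip connection absorbs the sign ambiguity. Add $c\cdot x$ to the student and $P_1$ to $S$. This adds $\frac12|c+\hat\sigma_1(T_1(\theta)-T_1^*)|^2$ to $F$, which is an independent quadratic after a change of variable. Every second-order critical point then computes $f^*$ exactly.

Theorem 4.1 follows from two lemmas, which are proved in Appendix B.

**Lemma 4.2.** *Let $\theta\in\Omega$ satisfy $|\nabla F(\theta)|\le1$ and $\nabla^2F(\theta)\succeq-\tau I$. Then, after relabeling, for every $i$,*
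$$|a_i-b_i|\le N^{-2D},\qquad\operatorname{dist}(w_i,v_i)\le N^{-4-5D}.$$

We sketch the argument. Group the students into clusters that touch through their barriers.

- The equations for the output weights show that the total student charge can barely exceed the total teacher charge.
- The potential seen by a cluster therefore has negative Laplacian away from the teachers. Some rigid rotation of the cluster has negative curvature, unless a member sits on a teacher neuron.
- Such a member cancels the teacher's charge almost exactly. The weak repulsion then dominates and expels the outermost of the other members.

So each cluster is a single student sitting on its own teacher neuron.

**Lemma 4.3.** *Let $E$ be a $C^2$ function on $\Omega$ with $|\nabla E|\le1$ and $\|\nabla^2E\|\le\tau$. Then $\nabla^2(F+E)\succ0$ on $\Theta^*$. Moreover, every second-order critical point of $F+E$ lies within distance $|\nabla E(\theta^*)|$ of some $\theta^*\in\Theta^*$.*

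Theorem 4.1 is the case $E=0$, since $F\ge0$ and $F$ vanishes on $\Theta^*$.

**The size of the preconditioner.** The degree $2L$ is polynomial in $kB/\gamma$ and independent of $d$. The rank of $S$ is at most
$$M=\binom{d+2L}{d}.$$
This is polynomial in $kB/\gamma$ for fixed $d$, and polynomial in $d$ for fixed $k,B,\gamma$.

Polynomial degree is necessary. Take odd $k\ge5$ and unit output weights, and place the $v_l$ in a plane at angles $\varphi+2\pi l/k$, so that $\gamma=\pi/k$. Then $T_1^*=0$, and $T_{2j}^*$ does not depend on $\varphi$ for $j<k$. No objective that sees only the Hermite components of degree below $2k$ can identify this ReLU teacher.

### 4.2 Convergence Analysis

The gradient flow of $F$ is the continuous-time form of the preconditioned descent of Geifman et al. (2024), with the penalty added.

**Corollary 4.4.** *For almost every $\theta_0\in\Omega$, the flow $\dot\theta=-\nabla F(\theta)$ started at $\theta_0$ converges to a point of $\Theta^*$. The convergence is eventually exponential.*

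*Proof.* Sublevel sets of $F$ are compact, so the flow exists for all time. On compact subsets of $\Omega$, the function $F$ is $C^2$ and subanalytic. Gradient trajectories of such a function that stay in a compact set have finite length (Kurdyka, 1998). Each trajectory therefore converges to a critical point.

The time-one map of the flow is a $C^1$ local diffeomorphism of $\Omega$. By Theorem 4.1, its differential has an eigenvalue greater than $1$ at every critical point outside $\Theta^*$. For a $C^1$ map with everywhere invertible differential, the initial points whose iterates converge to such fixed points form a null set (Lee et al., 2019). The exponential rate follows from $\nabla^2F\succ0$ on $\Theta^*$. ∎

### 4.3 Learning from Finitely Many Samples

First let $\sigma$ be ReLU. Take i.i.d. samples $y_s=f^*(x_s)+\xi_s$ with Gaussian $x_s$, where $\mathbb E[\xi_s\mid x_s]=0$ and $\mathbb E[\xi_s^2\mid x_s]\le1$. Let $H_j(x)$ be the normalized Hermite tensor, so that $\mathbb E[f^*(x)H_j(x)]=\hat\sigma_jT_j^*$. Define $\hat F$ by replacing $T_{2j}^*$ in (2)–(3) with
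$$\hat T_{2j}=\frac1{n\hat\sigma_{2j}}\sum_{s=1}^ny_sH_{2j}(x_s).$$

**Theorem 4.5.** *Let $0<\epsilon\le\tau$, $0<p<1$ and $n\ge M^6/(p\epsilon^2)$. With probability at least $1-p$, every second-order critical point of $\hat F$ is within distance $\epsilon$ of $\Theta^*$.*

For analytic activations and noiseless labels, an $n\times n$ preconditioner gives exact recovery, and the inputs need no symmetry.

**Theorem 4.6.** *Let $\sigma$ be real analytic, with $\sigma(t)-\sigma(-t)$ linear and $\sigma^{(2j)}(0)\ne0$ for some $j\ge L$. Let $x_1,x_2,\dots$ be i.i.d. from any distribution with a density on $\mathbb R^d$. Almost surely, there are an integer $n$ and a positive semidefinite matrix $S\in\mathbb R^{n\times n}$, depending only on the inputs and on $\sigma,k,B,\gamma$, with the following property. For every admissible teacher, the conclusions of Theorem 4.1 and Corollary 4.4 hold for*
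$$\tfrac12\,\mathbf e(\theta)^TS\,\mathbf e(\theta)+\Pi(\theta),\qquad \mathbf e(\theta)=\big(f_\theta(x_s)-f^*(x_s)\big)_{s\le n}.$$

Softplus, GELU and SiLU satisfy these assumptions. Theorem 4.6 gives no bound on $n$. Both theorems are proved in Appendix C.

## 5 Related Works

Ge et al. (2018) initiated landscape design for one-hidden-layer networks, with a penalized objective for $k\le d$. They also derived the tensor expansion (1) and proposed, on numerical evidence, keeping only its terms of orders two and four. Gao et al. (2019) extended the approach to other input distributions through their score functions, again for $k\le d$. For overcomplete tensors, Ge & Ma (2017) and Kileel et al. (2021) analyze objectives in a single component and control the local optima in a superlevel set. Liang et al. (2018) and Kawaguchi & Kaelbling (2020) remove bad local minima by adding a special neuron, but descent may then escape to infinity. Our objective has compact sublevel sets.

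The view of neurons as charges, and the use of Earnshaw's principle in this setting, are due to Panigrahy et al. (2018). They construct special activations whose potentials are nearly of screened Coulomb type, and they recover the neurons one at a time. They allow output weights of both signs, which we do not. We keep a standard activation, obtain the potential from the preconditioner, and control the joint landscape of all neurons. The constant Laplacian of a potential on the sphere also underlies gravitational allocation (Holden et al., 2018).

Other guarantees rely on over-parameterization. Chizat & Bach (2018) treat infinitely many neurons. Chizat (2022) treats finitely many that cover the parameter space finely at initialization. Zhou et al. (2021) prove local convergence for separated teachers once the loss is small. Boufadène & Vialard (2023) show that the Coulomb discrepancy has no spurious local minima in Wasserstein space, where, unlike here, mass is free to split.

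Algebraic methods learn positive ReLU networks without descent (Diakonikolas & Kane, 2020). We claim no improvement on their sample or time complexity. Our result concerns the existence of a benign landscape.

## 6 Conclusion

We showed that preconditioning the residual, together with a label-independent penalty, removes every spurious local minimum for separated teachers with positive output weights, at any width. The mechanism is that flattening the NTK spectrum makes neurons interact as Coulomb charges.

The construction needs the width $k$ and the bounds $B$ and $\gamma$. Its degree is large, and its rank is not polynomial when $d$ and $k$ grow together. We do not know whether the penalty can be dropped, or whether output weights of both signs can be allowed.

## A Estimates for the Kernel

Write $G(r)$ and $\psi(r)$ for the values of the kernels at distance $r\in[0,\pi/2]$, and put $\kappa=G(0)$. For a radial function, $\Delta h=(Ah')'/A$. Since $\int_0^{\pi/2}\sin^{D-1}t\,dt\in[1/D,1]$, we have
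$$(r/2)^{D-1}\le A(r)\le Dr^{D-1}. \tag{4}$$
We also record that
$$\frac1{m_L}\le\prod_{i=1}^L\Big(1+\frac Di\Big)=\binom{L+D}D\le(L+1)^D. \tag{5}$$

**Lemma A.1.**

*(a) For $r>0$, we have $0\le-G'(r)\le(2/r)^{D-1}$ and $0\le G(r)\le2(2/r)^{D-2}$.*

*(b) We have $\kappa\ge N^{12(D-2)}$ and $G(\delta)\le4\kappa/N^2$.*

*(c) If $r=\operatorname{dist}(u,v)\ge\delta$, then $\psi(r)\le N^{-2}$. Moreover, $G(u,v)$ and its partial derivatives of order at most two, along unit-speed geodesics in $u$ and $v$, are bounded in absolute value by $(D+2)(2/r)^D$.*

*(d) If $r\le\delta$, then $-G'(r)\ge r\delta^{-D}/(4D)$.*

*(e) If $Lr^2\le1/100$, then $\kappa-G(r)\le\kappa Lr^2$, $\ |G'(r)|\le2\kappa Lr$ and $-G''(r)\ge\kappa L/4$.*

*Proof.* Put $V(r)=\int_0^rA$ and $Q(r)=\int_0^r\psi A\le1$. Lemma 3.2 gives
$$-A(r)G'(r)=Q(r)-V(r). \tag{6}$$

(a) The function $G(r)=\sum_jc_j\cos^{2j}r$ is nonincreasing and vanishes at $\pi/2$. The bound on $G'$ follows from (4) and (6). Integrating it gives the bound on $G$.

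(b) By (4) and $\cos r\le e^{-r^2/2}$,
$$m_j\le\int_0^\infty e^{-jr^2}Dr^{D-1}\,dr=\Gamma(D/2+1)\,j^{-D/2}\le(D/j)^{D/2}.$$
Hence $c_j\ge(L/2D)^{D/2}/(6L^2)$ for $L/2<j\le L$. Summing over these $j$,
$$\kappa\ge\frac{(L/2D)^{(D-2)/2}}{24D}\ge N^{12(D-2)}.$$
By (a), $G(\delta)\le(4N^{10})^{D-2}$, which gives the second claim.

(c) By (5), $\psi(r)\le e^{-N^8}(L+1)^D\le N^{-2}$. In particular $|\Delta G|\le1$ at distance $r$.

Write $G(u,v)=g(u\cdot v)$. By (a), $|g'|=|G'|/\sin r\le(2/r)^D$. The identity $\Delta G=g''\sin^2r-Dg'\cos r$ then gives $|g''|\sin^2r\le(D+1)(2/r)^D$. First derivatives of $u\cdot v$ are at most $\sin r$ in absolute value, and second derivatives are at most $1$. The chain rule and (a) complete the proof.

(d) By (c) and (4), $Q(\delta)\ge1-N^{-2}$ and $V(\delta)\le\delta^D$. Since $\psi$ is nonincreasing, $Q(r)/V(r)\ge Q(\delta)/V(\delta)$. Thus $Q(r)-V(r)\ge V(r)\delta^{-D}/2$. Also
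$$V(r)\ge\int_0^rA(t)\cos t\,dt=\frac{A(r)\sin r}D\ge \frac{A(r)\,r}{2D}.$$
Substitute these bounds into (6).

(e) Write $G(r)=\kappa\,\mathbb E\cos^{2J}r$, where $\mathbb P(J=j)=c_j/\kappa$. The first two bounds follow from $J\le L$.

For the third, put $u_j=2jc_j$. Since $D\ge3$,
$$\frac{u_j}{u_{j-1}}=\frac{2j+D-3}{2j-1}\ge\frac{2j}{2j-1}\ge\sqrt{\frac{j+1}j}.$$
So $u_j/\sqrt{j+1}$ is nondecreasing. Chebyshev's sum inequality with weights $\sqrt{j+1}$ gives
$$\frac1{\mathbb E[2J]}=\frac{\sum_ju_j/(2j)}{\sum_ju_j}\le\frac{\sum_j\sqrt{j+1}/(2j)}{\sum_j\sqrt{j+1}}\le\frac3L.$$
Therefore
$$-\frac{G''(r)}\kappa=\mathbb E\big[2J\cos^{2J}r-2J(2J-1)\cos^{2J-2}r\,\sin^2r\big]\ge\frac L3(1-Lr^2)-4L^2r^2\ge\frac L4.\qquad∎$$

## B The Landscape of the Objective

We repeatedly use $kB/\gamma\le N/1000$ and $3\le D\le N/500$.

### Proof of Lemma 4.2

Say that $v_l$ *captures* student $i$ if $\operatorname{dist}(w_i,v_l)<\delta$. Since $2\delta<\rho<\gamma$, capture is a partial matching between students and teacher neurons. Join two students if their distance is at most $2\rho$, and call the connected components *clusters*.

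**Step 1: the total charge.** We have
$$\partial_{a_i}F=\kappa a_i+\sum_{j\ne i}a_jG(w_i,w_j)-\sum_lb_lG(w_i,v_l)+\beta'(a_i). \tag{7}$$
Suppose $a_i>1$. Then $\beta'(a_i)\ge0$, and since $G\ge0$,
$$\kappa a_i\le1+\sum_lb_lG(w_i,v_l).$$
By Lemma A.1(b), $(1+kBG(\delta))/\kappa\le1/N$. So student $i$ must be captured, say by $v_l$, and $a_i\le b_l+1/N$.

Every other student has $a_i\le1\le\min_lb_l$. Extending the partial matching to a bijection gives
$$\sum_ia_i\le\sum_lb_l+\frac14. \tag{8}$$

**Step 2: every cluster contains a captured student.** Suppose the cluster $I$ contains none. Choose an orthonormal basis $e_1,\dots,e_{D+1}$ of a subspace containing all $w_i$ and $v_l$. Put $X_{pq}=e_pe_q^T-e_qe_p^T$. Let $\theta_{pq}(t)$ be obtained from $\theta$ by applying $\exp(tX_{pq})$ to every $w_i$ with $i\in I$, and set
$$Z=\sum_{p<q}\frac{d^2}{dt^2}F(\theta_{pq}(t))\Big|_{t=0}.$$

We have $\sum_{p<q}X_{pq}^2w_i=-Dw_i$, which is normal to the sphere. So the acceleration terms in $Z$ cancel. Since $\sum_{p<q}|X_{pq}w_i|^2=D$, the assumption on the Hessian gives
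$$Z\ge-\tau D|I|=-|I|/20.$$

On the other hand, interactions inside $I$ are invariant under these rotations. For a function of a single $w_i$, the sum of the second derivatives is its Laplacian. Hence
$$Z=\sum_{i\in I}\Big[a_i\Big(\sum_{j\notin I}a_j\Delta G(w_i,w_j)-\sum_lb_l\Delta G(w_i,v_l)\Big)+\sum_{j\notin I}\Delta U(\operatorname{dist}(w_i,w_j))\Big].$$
All distances here are at least $\delta$. By Lemmas 3.2 and A.1(c), each $\Delta G$ lies in $[1-N^{-2},1]$. By (8) and $\sum_{i\in I}a_i>1/2$, the inner parenthesis is at most $\frac14-\frac12+kB/N^2\le-\frac15$.

For $r>2\rho$ we have $\Delta U=-\eta\chi'/A$. Here $|\chi'|\le6/\gamma$, and $\chi'$ is supported on $[\gamma/4,\gamma/2]$. By (4),
$$\Delta U\le\eta(8/\gamma)^D\le\frac1{100k}.$$
Thus $Z\le|I|\left(-\frac1{10}+\frac1{100}\right)<-|I|/20$, a contradiction.

**Step 3: a captured student cancels its teacher neuron.** Fix a cluster $I$. Let $(a_0,w_0)$ be a captured member, let $(b,v)$ be the teacher neuron capturing it, and put $r_0=\operatorname{dist}(w_0,v)$.

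Every member of $I$ is within $2k\rho$ of $v$. By Step 2, every other cluster is within $2k\rho$ of a different teacher neuron. So all students outside $I$, and all teacher neurons other than $v$, are at distance at least $\gamma/2$ from $I$. Call these neurons *distant*. They do not interact with $I$ through $U$. By Lemma A.1(a), for $i\in I$ their total contribution to $\nabla_{w_i}F$ has norm at most
$$6kB^2(4/\gamma)^{D-1}\le N^{D-1}. \tag{9}$$

If $r_0>0$, rotate the whole cluster in the plane of $v$ and $w_0$, so that $r_0$ increases at unit speed. Every member moves at speed at most $1$, so $|dF/dt|\le\sqrt k$. Interactions inside $I$ do not change, and members other than $w_0$ are at distance at least $\rho/2$ from $v$. Therefore
$$a_0b\,|G'(r_0)|\le\sqrt k+kN^{D-1}+2kB^2(4/\rho)^{D-1}\le N^{5(D-1)}.$$
Since $a_0b\ge1/2$, Lemma A.1(d) gives
$$r_0\le8D\,\delta^DN^{5(D-1)}\le N^{-4-5D},\qquad Lr_0^2\le N^{-10(D-2)}. \tag{10}$$

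Next apply (7) to $a_0$. Since $b\in[1,B]$, the numbers $a_0-b$ and $\beta'(a_0)$ cannot have opposite signs. Every neuron other than $v$ and $w_0$ is at distance at least $\rho$ from $w_0$. Hence
$$\kappa|a_0-b|\le1+b\,(\kappa-G(r_0))+3kB\,G(\rho).$$
By Lemma A.1(a), (b), (e) and (10),
$$|a_0-b|\le BN^{-10(D-2)}+N^{-7(D-2)}\le N^{-6(D-2)}\le N^{-2D}. \tag{11}$$

**Step 4: every cluster is a single student.** Suppose $|I|\ge2$. Since $F$ is even in each neuron, we may choose signs so that $v$ and all members of $I$ lie in a small cap around $w_0$.

Let $w_i$ be a member farthest from $w_0$, at distance $R$. Then $\rho<R\le2k\rho\le N^{-3}$. Move $w_i$ directly away from $w_0$ at unit speed.

Consider another member $w_j$, at distance $R_j\le R$ from $w_0$. By the spherical law of cosines, $w_i\cdot w_j=\cos R\cos R_j+\sin R\sin R_j\cos\phi$ for a fixed angle $\phi$. The derivative of this expression in $R$ is at most $-\sin(R-R_j)\le0$. So the distance to $w_j$ has nonnegative derivative. Since $G$ and $U$ are nonincreasing, this pair contributes a nonpositive amount to $dF/dt$.

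Together with (9), this gives
$$\frac{dF}{dt}\le U'(R)+a_i\frac d{dt}\big[a_0G(w_i,w_0)-bG(w_i,v)\big]+N^{D-1}.$$
By (4), $U'(R)\le-\eta R^{1-D}/D$.

To bound the middle term, apply the mean value theorem along the geodesic from $w_0$ to $v$. This geodesic stays at distance at least $R/2\ge\delta$ from $w_i$. By Lemma A.1(a), (c), together with (10) and (11), the middle term is at most
$$2B\Big[N^{-2D}(2/R)^{D-1}+B(D+2)(4/R)^Dr_0\Big]\le\frac{\eta R^{1-D}}{2D},$$
where we used $r_0/R\le N^{-5D}$. Consequently
$$\frac{dF}{dt}\le-\frac{N^{2D-3}}{2D}+N^{D-1}\le-250N^{D-1}+N^{D-1}<-1.$$
This contradicts $|\nabla F|\le1$.

By Steps 2 and 4, all $k$ students are captured, by distinct teacher neurons. The lemma now follows from (10) and (11). ∎

### Proof of Lemma 4.3

Let $\theta$ be second-order critical for $F+E$. Then $|\nabla F(\theta)|\le1$ and $\nabla^2F(\theta)\succeq-\tau I$, so Lemma 4.2 applies. Let $\theta^*\in\Theta^*$ be the nearby point, and relabel the teacher accordingly. Put
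$$\alpha_i=a_i-b_i,\qquad r_i=\operatorname{dist}(w_i,v_i),\qquad \ell^2=\sum_i(\alpha_i^2+r_i^2).$$
Let $\theta(t)$, $t\in[0,1]$, be the geodesic from $\theta^*$ to $\theta$. It has length $\ell$, and $\Pi$ vanishes along it. We bound the second derivative of (2) along this geodesic.

The terms involving only student $i$ and teacher neuron $i$ are $\frac\kappa2a_i(t)^2-a_i(t)b_iG(tr_i)$. By Lemma A.1(e), their second derivative is at least
$$\kappa\Big(\alpha_i^2-4B|\alpha_i|Lr_i^2+\frac18Lr_i^2\Big)\ge\kappa(\alpha_i^2+r_i^2).$$

Each remaining nonconstant term involves indices $i\ne j$ and two neurons at distance at least $\gamma/2$. By Lemma A.1(c), its second derivative has absolute value at most
$$4B^2(D+2)(4/\gamma)^D\,(|\alpha_i|+|\alpha_j|+r_i+r_j)^2.$$
These bounds sum to at most $64kB^2(D+2)(4/\gamma)^D\ell^2\le N^D\ell^2$.

Let $\varphi(t)=(F+E)(\theta(t))$. Since $\kappa\ge N^{12(D-2)}\ge N^{4D}$,
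$$\varphi''(t)\ge(\kappa-N^D-\tau)\,\ell^2\ge\ell^2.$$
As $\varphi'(1)=0$, it follows that $\ell^2\le-\varphi'(0)$. Since $\nabla F(\theta^*)=0$, we have $-\varphi'(0)\le|\nabla E(\theta^*)|\,\ell$. This proves the distance bound.

The same bound on $\varphi''$ holds along every sufficiently short geodesic from any point of $\Theta^*$. Hence $\nabla^2(F+E)\succeq I$ on $\Theta^*$. ∎

## C Finite Samples

Let $\Phi(w)=(\sqrt{c_j}\,w^{\otimes2j})_{j\le L}$. Then $|\Phi(w)|^2=\kappa$ and
$$\mathcal L_S(\theta)=\frac12\Big|\sum_ia_i\Phi(w_i)-\sum_lb_l\Phi(v_l)\Big|^2. \tag{12}$$

### Proof of Theorem 4.5

Put $\zeta=\big(\sqrt{c_j}\,(\hat T_{2j}-T_{2j}^*)\big)_{j\le L}$. Up to an additive constant,
$$E:=\hat F-F=-\Big\langle\zeta,\sum_ia_i\Phi(w_i)\Big\rangle.$$
Along a unit-speed geodesic, $|\Phi'|\le2L\sqrt\kappa$ and $|\Phi''|\le4L^2\sqrt\kappa$. So $|\nabla E|$ and $\|\nabla^2E\|$ are at most $L^3\sqrt\kappa\,|\zeta|$ on $\Omega$.

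In an orthonormal basis of symmetric tensors, the coordinates of $H_{2j}$ are at most $M$ orthonormal Hermite polynomials $h$ of degree $2j$. The Hermite recurrence gives $\|(v\cdot x)h\|^2\le4j+1$ for every unit vector $v$. Since $|\sigma(t)|\le|t|$,
$$\mathbb E[y^2h^2]\le k^2B^2(4L+1)+1\le N^2L.$$
The estimators $\hat T_{2j}$ are unbiased, and $\hat\sigma_{2j}^{-2}\le16\pi L^{5/2}$. Hence $\mathbb E|\zeta|^2\le\kappa ML^4/n$.

By (5), $\kappa\le1/m_L\le M$. Since $d\ge4$, also $L^{10}\le M^3$. Markov's inequality gives
$$\mathbb P\big(L^3\sqrt\kappa\,|\zeta|>\epsilon\big)\le\frac{\kappa^2ML^{10}}{n\epsilon^2}\le\frac{M^6}{n\epsilon^2}\le p.$$
Outside this event, Lemma 4.3 gives the claim. ∎

### Proof of Theorem 4.6

Almost surely, the inputs are dense in the support of their distribution. This support has positive Lebesgue measure, so in particular the inputs span $\mathbb R^d$. Let $W$ be the closed linear span in $C^2(\mathbb S^{d-1})$ of the functions $w\mapsto\sigma(w\cdot x_s)$.

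We first show that $W$ contains every coordinate $\Phi_p$ of $\Phi$. Let $\Lambda$ be a continuous linear functional that vanishes on $W$. The function $x\mapsto\Lambda(\sigma(\langle\cdot,x\rangle))$ is real analytic and vanishes on the support, so it vanishes identically. Differentiating $2j$ times at $x=0$ shows that $\Lambda$ annihilates all homogeneous polynomials of degree $2j$. On the sphere, each $\Phi_p$ equals such a polynomial, after multiplication by a power of $|w|^2$. By the Hahn–Banach theorem, $\Phi_p\in W$.

So each $\Phi_p$ is approximated arbitrarily well in $C^2$ by a finite sum
$$\tilde\Phi_p(w)=\sum_{s\le n}\alpha_{ps}\,\sigma(w\cdot x_s).$$

We can also make $\tilde\Phi_p$ even. Write $\sigma(t)-\sigma(-t)=2ct$. The odd part of $\tilde\Phi_p$ is $c\,w\cdot z$, where $z=\sum_s\alpha_{ps}x_s$. If $c\ne0$, then $|z|$ is at most the approximation error divided by $|c|$, because $\Phi_p$ is even. Expand $z$ in a fixed basis consisting of $d$ inputs, and subtract its coefficients from the corresponding $\alpha_{ps}$. This makes $z=0$ and increases the error by at most a fixed factor.

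Set $S=\sum_p\alpha_p\alpha_p^T\succeq0$. Then $\frac12\mathbf e^TS\mathbf e$ is the expression (12) with $\tilde\Phi$ in place of $\Phi$. Put $E=\frac12\mathbf e^TS\mathbf e-\mathcal L_S$.

All output weights are at most $2B$. Hence a sufficiently accurate approximation gives $|\nabla E|\le1$ and $\|\nabla^2E\|\le\tau$ on $\Omega$, for all admissible teachers at once. Since $\tilde\Phi$ is even, both losses vanish on $\Theta^*$. Both are nonnegative, so $\nabla E=0$ there.

Lemma 4.3 now gives the conclusions of Theorem 4.1. The new loss is analytic in $\theta$, so the proof of Corollary 4.4 applies unchanged. ∎
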